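\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\keywordname\enspace\ignorespaces#1}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\I}{{\bf I}}
\newcommand{\bfx}{{\bf x}}
\newcommand{\bfe}{{\bf e}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cT}{{\cal T}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\HSIC}{{\rm HSIC}}

\begin{document}
\mainmatter
\title{Undetected confounding in a linear non-Gaussian acyclic model:\\ sharp error rates for accepted causal orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undetected confounding in LiNGAM}
\institute{}
\maketitle

\begin{abstract}
The algorithm of Tashiro, Shimizu, Hyv\"arinen and Washio guards against latent confounders by reporting only causal orders that pass independence tests. We ask how wrong such a report can be with $n$ observations, and determine the exponent. If the tails of the sources are lighter than Poisson, the error is at most $n^{-1/4+o(1)}$, however many confounders there are. If Poisson tails are allowed, the worst error with $q$ confounders is $n^{-1/(2q+2)+o(1)}$. It returns to $n^{-1/4+o(1)}$ when the confounders are kept away from Gaussianity. No method that gives an answer on unconfounded data has a better exponent in any of these cases. The bounds need neither faithfulness nor a minimum strength of the confounders.
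\keywords{Causal discovery, non-Gaussianity, latent confounders, minimax rates, Darmois-Skitovitch theorem}
\end{abstract}

\section{Introduction}
In the linear non-Gaussian acyclic model LiNGAM \cite{Shimizu06}, causal orders can be identified from observational data. Latent confounders can mislead methods built on this model. Tashiro et al.\ \cite{Tashiro12} therefore proposed to order a variable only when certain regression residuals pass independence tests, and to leave the other variables unordered. With infinite data, their algorithm may say little, but what it says is correct.

With finite data, however, a confounder can pass the tests. This matters only to the extent that it distorts the output. Thus, we ask: {\it how large an error can confounders cause while the tests fail to notice them?} The tests detect dependence of size about $n^{-1/2}$, so one might expect an error of that size. We show that a single confounder already raises it to $n^{-1/4}$. Whether further confounders do further harm depends on the tails of the sources, and the boundary lies at the tail of the Poisson distribution. In every case the algorithm of \cite{Tashiro12} has the best possible exponent, without knowing the tails or the number of confounders.

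Section~\ref{sec:back} recalls the model, the algorithm and earlier work. Section~\ref{sec:upper} bounds the error of the algorithm, and Section~\ref{sec:lower} gives models on which no method does better. Section~\ref{sec:conc} concludes.

\section{Background: ordering by independence tests}\label{sec:back}
The latent variable LiNGAM \cite{Hoyer08} for $p\ge2$ observed variables is
\begin{equation}\label{eq:model}
\bfx=\B\bfx+{\bf\Lambda}{\bf f}+\bfe .
\end{equation}
The matrix $\B=(b_{ij})$ of connection strengths is strictly lower triangular in some causal order. The external influences $e_i$ and latent confounders $f_k$, together called {\it sources}, are mutually independent. We write $\A=(\I-\B)^{-1}$, keep $p$ fixed, and observe $n$ independent copies of $\bfx$.

The hybrid algorithm of \cite{Tashiro12} has three steps.
\begin{enumerate}
\item {\it Top-down phase.} Select a current variable, regress each of the others on it, and test it against each residual. If accepted, append it to a list $K_{head}$ and repeat on the residuals. If only one variable is left, append it too.
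\item {\it Bottom-up phase.} Start again from all the original variables. Select one outside $K_{head}$, regress it on all the other current variables, and test the residual against each regressor. If accepted, put it at the front of a list $K_{tail}$, delete it, and repeat. This phase runs only while at least three variables are unlisted.
\item Estimate the connection strengths into each listed variable by regressing it on all variables ranked before it.
\end{enumerate}
The ranking is $K_{head}$, then the unlisted variables as a tie, then $K_{tail}$. Each pair is tested by HSIC \cite{Gretton08}, and a step is accepted if Fisher's combination of the $p$-values is at least $\alpha/(p-1)$.

Residual independence is also used to handle confounders in \cite{Entner11,Tashiro14,Maeda20,Wang23}, and higher-order cumulants are used in \cite{Schkoda24}. The guarantees there concern population quantities or a fixed model. The work closest to our question is that of Genin \cite{Genin21}. He showed that with confounders no consistent method can keep the probability of a wrong orientation uniformly small. This leaves open how large the effects are about which a method must err.

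On the probabilistic side, the stability of the Darmois-Skitovitch theorem was studied in \cite{Gabovic81,Mahvari24}. There one fixes the coefficients of two nearly independent linear forms and bounds the distance of the sources from Gaussianity. The application to source separation in \cite{Mahvari24} excludes small non-zero coefficients, which are the quantities we need to bound. Rates for overcomplete independent component analysis (ICA) with a known source law and equally spaced columns were recently obtained in \cite{Xiao26}, which also uses zero lines of characteristic functions. Finally, the rate $n^{-1/4}$ and rates that worsen with the number of components are familiar from finite mixtures \cite{Chen95,Heinrich18}. Our lower bounds borrow moment matching from that literature, and the use of Poisson sources to carry it over to ICA from \cite{Anderson14}.

\section{Error bounds for accepted orders}\label{sec:upper}
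We first specify the models and the error. We then give three quantitative forms of the Darmois-Skitovitch theorem and apply them to the algorithm.

Fix $L\ge1$, $\gamma>0$ and a continuous non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)/\log t\to\infty$. Let $\cT$ be the set of zero-mean laws satisfying
\[
E\exp\omega(|s|/L)\le L .
\]
Let $\cN$ consist of the laws in $\cT$ whose L\'evy distance from every Gaussian law, point masses included, is at least $\gamma$. Both sets are weakly compact, and every moment is bounded and continuous on them. We call the tails
\begin{itemize}
\item {\it lighter than Poisson} if $\omega(t)/(t\log t)\to\infty$, as for bounded or sub-Gaussian sources;
\item {\it Poisson or heavier} if $\omega(t)=O(t\log t)$, as for exponential tails.
\end{itemize}
The class $\cM_q$ consists of the models (\ref{eq:model}) with at most $q$ confounders, $\|\B\|_F\le L$, $\|{\bf\Lambda}\|_F\le L$, all $e_i$ in $\cN$ and all $f_k$ in $\cT$. In the subclass $\cM_q^*$, the $f_k$ are in $\cN$ as well. We put $\cM_\infty=\bigcup_q\cM_q$. Non-zero entries of $\B$ and ${\bf\Lambda}$ may be arbitrarily small, and faithfulness is not assumed.

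The algorithm {\it reports} the estimates $\hat b_{ij}$ of Step~3. By ranking $x_j$ strictly after $x_i$, it also reports $\hat b_{ij}=0$. Define
\[
\Err=\max\{|\hat b_{ij}-b_{ij}|:\ \hat b_{ij}\mbox{ is reported}\},
\]
with $\Err=0$ if nothing is reported. In particular, $\Err$ bounds the strength of every true edge that points against the ranking.

We use the usual biased statistic $\HSIC_n$ with Gaussian kernels, whose widths may depend on the data but lie in a fixed compact subset of $(0,\infty)$. All we need from the acceptance rule is that, for large $n$,
\begin{equation}\label{eq:accept}
\HSIC_n\le(\log n)/n\quad\mbox{for every pair tested in an accepted step.}
\end{equation}
The rule of \cite{Tashiro12} has this property when the $p$-values come from the exact permutation law or from the gamma approximation of \cite{Gretton08}. Indeed, acceptance forces each $p$-value to be at least a constant $\alpha_0(\alpha,p)>0$. Both reference laws have mean at most $1/(n-1)$, so Markov's inequality gives $\HSIC_n\le1/(\alpha_0(n-1))$.

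For $(y,z)$ with characteristic function $\Phi$ and a fixed $h>0$, put
\[
\Delta(u,v)=\Phi(u,v)-\Phi(u,0)\Phi(0,v),\qquad
D^2=\iint|\Delta(u,v)|^2e^{-h(u^2+v^2)}\,du\,dv .
\]
Up to a constant, $D^2$ is a population HSIC. The next three lemmas concern a {\it sequence} of pairs of finite sums
\[
y=\sum_k a_ks_k,\qquad z=\sum_kc_ks_k ,
\]
in which the coefficients and the laws may both vary. We write $X\gtrsim Y$ for $Y=O(X)$, and $X\asymp Y$ if this holds both ways. In all three lemmas, the $s_k$ are independent with laws in $\cT$, the law of $s_1$ is in $\cN$, $\sum_k(a_k^2+c_k^2)=O(1)$ and $|a_1|\gtrsim1$.

\begin{lemma}\label{lem:q}
Let the number of sources be fixed and let $c_1\to0$. Suppose that, apart from $s_1$ and at most $q$ exceptional sources, each source satisfies $|c_k|\gtrsim1$ or $a_kc_k=o(c_1)$. Then $|c_1|^{q+1}=O(D)$.
\end{lemma}

\begin{lemma}\label{lem:ng}
Let the number of sources be fixed and let all their laws be in $\cN$. Then $c_1^2=O(D^{1-\eta})$ for every $\eta\in(0,1)$.
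\end{lemma}

\begin{lemma}\label{lem:light}
Let the tails be lighter than Poisson. Then $c_1^2=O(D^{1-\eta})$ for every $\eta\in(0,1)$, with no restriction on the number of sources.
\end{lemma}

All proofs are in the appendix. The reason for Lemma~\ref{lem:light} is that a non-Gaussian source with such tails has a complex zero in its characteristic function. This gives a zero of $\Phi(\cdot,v)$ that moves with the {\it real} velocity $-c_k/a_k$ as $v$ varies. Near independence controls the sum of the squared velocities, and in this sum no source can cancel another.

The algorithm tests only pairs, and for a given pair the other external influences act like extra confounders. Moreover, each top-down step inherits the errors of the earlier ones. It turns out that neither effect changes the exponent.

\begin{theorem}\label{thm:upper}
Let the class $\cM$ and the number $\kappa$ be one of the following:
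\begin{itemize}
\item[(a)] $\cM=\cM_q$ with $q<\infty$, and $\kappa=q+1$;
\item[(b)] $\cM=\cM_q^*$ with $q<\infty$, and $\kappa=2$;
\item[(c)] $\cM=\cM_\infty$ with tails lighter than Poisson, and $\kappa=2$.
\end{itemize}
Run the hybrid algorithm with any selection rule and any acceptance rule satisfying (\ref{eq:accept}). Then, for every $\eta>0$,
\[
\sup_{P\in\cM}P\bigl(\Err>n^{-1/(2\kappa)+\eta}\bigr)\longrightarrow0 .
\]
\end{theorem}

A method that never reports anything would satisfy such a bound trivially. The next statement shows that (\ref{eq:accept}) is compatible with giving a full answer on unconfounded data.

\begin{proposition}\label{prop:answer}
In each step, select the candidate whose largest $\HSIC_n$ is smallest, and accept it exactly when (\ref{eq:accept}) holds. Then, in every fixed model of $\cM_0$, all variables are ordered with probability tending to one.
\end{proposition}

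\section{Artificial models that attain the bounds}\label{sec:lower}
We now hide a change in one connection strength behind confounders, so that the whole sample looks like one from a fixed unconfounded model.

\begin{theorem}\label{thm:lower}
Let $L$ be large enough and $\gamma$ small enough, depending only on $\omega$. Let $\cM$ and $\kappa$ be one of the following:
\begin{itemize}
\item[(a)] $\cM=\cM_0$ and $\kappa=1$;
\item[(b)] $\cM=\cM_1^*$ and $\kappa=2$;
\item[(c)] $\cM=\cM_q$ with $2\le q<\infty$ and Poisson or heavier tails, and $\kappa=q+1$.
\end{itemize}
For every strictly lower triangular $\B$ with $\|\B\|_F\le L-1$, there is a model $P\in\cM_0$ with matrix $\B$ and identically distributed $e_i$ that has the following property. For every $\eta>0$ and all large $n$, there is $Q_n\in\cM$ in which $b_{21}$ is increased by
\[
\delta_n=n^{-1/(2\kappa)-\eta},
\]
and the total variation distance between $P^{\otimes n}$ and $Q_n^{\otimes n}$ tends to zero.
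\end{theorem}

Consider any method that reports $\hat b_{21}$ with probability at least $\pi_0>0$ under $P$. Every reported value is at least $\delta_n/2$ away from $b_{21}$ or from $b_{21}+\delta_n$. Hence
\[
P(\Err\ge\delta_n/2)+Q_n(\Err\ge\delta_n/2)\ge\pi_0-o(1).
\]
The same holds for methods that report only orders. Take $\B={\bf0}$, so that $P$ is symmetric in $x_1$ and $x_2$. A method that ranks these two with probability at least $\pi_0$ chooses one of the rankings with probability at least $\pi_0/2$. Under $Q_n$ or its mirror image, that ranking reverses a true edge of strength $\delta_n$.

Table~\ref{tab} combines the two theorems. Its last entry follows because $L$ and $\gamma$ in Theorem~\ref{thm:lower} do not depend on $q$.

\begin{table}[tb]
\centering
\caption{The best possible uniform bound on $\Err$, up to a factor $n^{o(1)}$, among methods that give a full answer with probability bounded away from zero in each fixed unconfounded model.}\label{tab}
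\begin{tabular}{l|c|c}
Confounders&\ Lighter than Poisson\ &\ Poisson or heavier\\\hline
None ($\cM_0$)&$n^{-1/2}$&$n^{-1/2}$\\
$q\ge1$, away from Gaussian ($\cM_q^*$)\ &$n^{-1/4}$&$n^{-1/4}$\\
$q\ge1$, any laws in $\cT$ ($\cM_q$)&$n^{-1/4}$&$n^{-1/(2q+2)}$\\
Any number ($\cM_\infty$)&$n^{-1/4}$&\ no polynomial rate
\end{tabular}
\end{table}

In case (c), the external influences are sums of a Gaussian and a Poisson variable, so their characteristic functions have no zeros. Each confounder is nearly a Gaussian plus a Poisson component of small intensity, and some of these intensities are {\it negative}. No such law exists, but one can be imitated with an error smaller than every power of $1/n$. The signed intensities then cancel the first $q$ orders of dependence. Theorem~\ref{thm:upper}(b,c) shows that both ingredients, the nearly Gaussian confounders and the tails that are not lighter than Poisson, are needed.

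\section{Conclusions}\label{sec:conc}
We determined how much confounding can survive the tests of the hybrid algorithm. Passing the tests does not justify error bars of length $n^{-1/2}$. With tails lighter than Poisson it justifies simultaneous error bars of length $n^{-1/4+\eta}$, whatever the number of confounders. With Poisson or heavier tails, each further confounder can lower the exponent. Our results determine exponents for fixed $p$. The constants come from compactness, and their dependence on $p$ and $\gamma$ remains open.

\section*{Appendix: Proofs of the lemmas and theorems}
We use three classical results. In each, constants count as Gaussian.

\begin{theorem}[Darmois-Skitovitch; see \cite{KLR}]\label{thm:ds}
If $s_1,\dots,s_N$ are independent and $\sum a_ks_k$ is independent of $\sum c_ks_k$, then $s_k$ is Gaussian whenever $a_kc_k\ne0$.
\end{theorem}

\begin{theorem}[Linnik's $\alpha$-decomposition theorem with Marcinkiewicz's theorem; see \cite{KLR,LO}]\label{thm:linnik}
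Let $\varphi_1,\dots,\varphi_N$ be characteristic functions and $\alpha_1,\dots,\alpha_N>0$. If $\sum\alpha_k\log\varphi_k$ is a polynomial near the origin, then every $\varphi_k$ is Gaussian.
\end{theorem}

\begin{theorem}[Ostrovskii \cite{Ostrovskii62}; see also \cite{Eremenko21}]\label{thm:ost}
An entire characteristic function $\varphi$ without zeros is Gaussian if $\log^+\log\max_{|u|\le r}|\varphi(u)|=o(r)$.
\end{theorem}

To prove an $O$-bound, it suffices to prove it along some subsequence of any given subsequence. We therefore pass to subsequences freely. Any countably many real quantities may be assumed to converge in $[-\infty,\infty]$, and any fixed number of source laws to converge weakly. A bar denotes a limit, and $\varphi_k$ is the characteristic function of $s_k$.

In Lemmas~\ref{lem:q} and \ref{lem:ng} the number of sources is fixed. On a fixed interval around zero, $\psi_k=\log\varphi_k$ is defined and each of its derivatives converges uniformly, since all moments are bounded. On a small fixed square $\Omega$ centered at the origin, put
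\begin{equation}\label{eq:F}
F(u,v)=\sum_k\{\psi_k(a_ku+c_kv)-\psi_k(a_ku)-\psi_k(c_kv)\}.
\end{equation}
Choose $\Omega$ so that $|F|\le1$ and $|\Phi(u,0)\Phi(0,v)|\ge1/2$ on it. Since $\Delta=\Phi(u,0)\Phi(0,v)(e^F-1)$, we have
\begin{equation}\label{eq:FD}
\|F\|_{L^2(\Omega)}=O(D).
\end{equation}
Sources with $a_kc_k=0$ do not contribute to $F$, and we discard them in the next two proofs. We may assume $c_1\ne0$.

\subsubsection*{Proof of Lemma~\ref{lem:q}}
We use a differential version of the classical elimination proof of Theorem~\ref{thm:ds}, and keep track of the cost of each elimination. Suppose that $D=o(|c_1|^{q+1})$.

i) Put $t_k=c_k/a_k$, so that $|t_1|\asymp|c_1|\to0$. Let $J=\{k:t_k/t_1\to1\}$. Let $Z$ consist of those $k\notin J$ that are exceptional or have $|c_k|\gtrsim1$. With $l=|Z|$ and $m=2l+2$, define a homogeneous polynomial of degree $m$ with bounded coefficients by
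\[
\Pi(a,c)=a^{l+1}c\prod_{k\in Z}\frac{c-t_ka}{1+|t_k|},\qquad
\Pi_j:=\Pi(a_j,c_j)=a_j^mt_j\prod_{k\in Z}\frac{t_j-t_k}{1+|t_k|}.
\]
For $k\notin J$ we have $|t_1-t_k|\gtrsim\max(|t_1|,|t_k|)$. Hence each factor of the product in $\Pi_1$ has modulus $\gtrsim|t_1|$. If $|c_k|\gtrsim1$, then $|t_k|\gtrsim1$ and the factor has modulus $\gtrsim1$. Therefore $|\Pi_1|\gtrsim|c_1|^{q+1}$.

ii) For $j\in Z$ we have $\Pi_j=0$. For $j\in J$ we have $(t_j-t_k)/(t_1-t_k)\to1$ for all $k\in Z$, so $\Pi_j/\Pi_1\to(\bar a_j/\bar a_1)^m$. For any other $j$, the hypothesis gives $\rho_j:=a_j^2|t_j/t_1|\to0$. Since $|t_j-t_k|/|t_1-t_k|=O(1+|t_j/t_1|)$, it follows that
\[
|\Pi_j/\Pi_1|=O\bigl(\rho_j(a_j^2+\rho_j)^l\bigr)\to0 .
\]

iii) The polynomial $\Pi$ is divisible by $ac$, so $\Pi(\partial_u,\partial_v)$ annihilates the marginal terms in (\ref{eq:F}). Also $c_j\to0$ for $j\in J$. Thus, uniformly on $\Omega$,
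\[
\frac{\Pi(\partial_u,\partial_v)F}{\Pi_1}
=\sum_j\frac{\Pi_j}{\Pi_1}\psi_j^{(m)}(a_ju+c_jv)
\longrightarrow\bar a_1^{-m}\frac{d^m}{du^m}\sum_{j\in J}\bar\psi_j(\bar a_ju).
\]
By (\ref{eq:FD}) and i), $F/\Pi_1\to0$ in $L^2(\Omega)$, so the left side tends to zero as a distribution. Hence $\sum_{j\in J}\bar\psi_j(\bar a_ju)$ is a polynomial near zero. By Theorem~\ref{thm:linnik}, $\bar a_1\bar s_1$ is Gaussian. This is impossible, since $\bar a_1\ne0$ and the law of $\bar s_1$ is in $\cN$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:ng}}
We adapt the reduction of Theorem~\ref{thm:ds} to $\alpha$-decompositions, which is due to Linnik and Zinger (see \cite{KLR}). Suppose that $D^{1-\eta}=o(c_1^2)$; in particular $D\to0$.

i) Every derivative of $F$ at the origin is $O(D^{1-\eta})$. Indeed, for $0<\rho\le1$ the Taylor polynomial of $F$ of degree $N-1$ has norm $O(D+\rho^{N+1})$ in $L^2(\rho\Omega)$. By equivalence of norms on polynomials, its coefficients of degree $m$ are $O(\rho^{-m-1}(D+\rho^{N+1}))$. Take $\rho=D^{1/(N+1)}$ and $N$ large; if $D=0$, then $F=0$. Writing ${\rm cum}_m$ for the $m$-th cumulant, we obtain for each $m\ge1$
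\begin{equation}\label{eq:cum}
\sum_kc_k^2a_k^m\,{\rm cum}_{m+2}(s_k)=o(c_1^2).
\end{equation}

ii) Compare the weights $c_k^2|a_k|^m$ of two sources $k$ and $j$. If $|a_k|\asymp|a_j|$, then whether their ratio tends to zero, to a positive number or to infinity does not depend on $m$. If $a_k=o(a_j)$, the ratio either tends to infinity for all $m$ or tends to zero for all large $m$. Hence the set $J$ of sources whose weight has the largest order is the same for all large $m$. Its members have comparable $|a_k|$, and therefore comparable $|c_k|$.

Fix $j\in J$. For $k\in J$, put $\beta_k=\lim a_k/a_j\ne0$ and $\alpha_k=\beta_k^{-2}\lim c_k^2/c_j^2>0$. Divide (\ref{eq:cum}) by $c_j^2a_j^m$, whose modulus is $\gtrsim c_1^2|a_1|^m\gtrsim c_1^2$. In the limit,
\begin{equation}\label{eq:cum2}
\sum_{k\in J}\alpha_k\,{\rm cum}_{m+2}(\beta_k\bar s_k)=0\quad\mbox{for all large }m .
\end{equation}
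After multiplying by a constant, we may assume that all $\alpha_k\ge1$.

iii) Let $M_k(u)$ be the formal moment generating series of $\beta_k(\bar s_k-\bar s_k')$, where $\bar s_k'$ is an independent copy. It is even and has non-negative coefficients. By (\ref{eq:cum2}), $\prod_{k\in J}M_k^{\alpha_k}=e^{\Pi}$ as formal series, for a polynomial $\Pi$. For an integer $l\ge1$, the series
\[
M_k^{l\alpha_k}=\sum_{r\ge0}\binom{l\alpha_k}{r}(M_k-1)^r
\]
has non-negative coefficients up to degree $2l$, because only $r\le l$ contributes to them. So the coefficient of $u^{2l}$ in $M_k$ is at most that in $e^{l\Pi}$. By Cauchy's estimate, this is at most $\exp(l\max_{|u|=1}|\Pi(u)|)$. Thus all $M_k$ converge near zero, and the identity holds there for the characteristic functions $M_k(\ii u)=\bar\varphi_k(\beta_ku)\bar\varphi_k(-\beta_ku)$. By Theorem~\ref{thm:linnik}, $\bar s_k$ is Gaussian for $k\in J$. This is a contradiction. \qed

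\subsubsection*{Proof of Lemma~\ref{lem:light}}
i) For every $b>0$ there is $C_b$ with $\omega(t/L)\ge bt\log t-C_b$ for all $t>0$. Hence a law in $\cT$ satisfies
\[
\log Ee^{r|s|}\le\log L+C_b+\sup_{t>0}(rt-bt\log t)=\log L+C_b+be^{r/b-1}.
\]
By Theorem~\ref{thm:ost}, the characteristic function of each law in $\cN$ has a complex zero. The functions $\varphi_1$ converge locally uniformly on $\mathbb C$ to $\bar\varphi_1$. By Hurwitz's theorem, $\varphi_1$ has a zero $\zeta_1=O(1)$.

Since the means vanish, $Ee^{ts}\le1+t^2E(s^2e^{|ts|})\le\exp(C_r't^2)$ for real $|t|\le r$, uniformly on $\cT$. Multiply these bounds over the sources and use $\sum(a_k^2+c_k^2)=O(1)$. This shows that $\Phi$ and $\Delta$ are entire, and uniformly bounded on every set on which the imaginary parts of $u$ and $v$ are bounded.

ii) Let $\Psi=\Delta e^{-h(u^2+v^2)/2}$ and $N(\xi)=\|\Psi(\cdot+\ii\xi)\|_{L^2(\mathbb R^2)}$ for $\xi\in\mathbb R^2$. Then $N(0)=D$, and $N$ is uniformly bounded on compact sets by i). Shifting the contour and using Plancherel's theorem, $N(\xi)^2=\int|\hat\Psi(x)|^2e^{-2\xi\cdot x}dx$. H\"older's inequality gives
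\[
N(\xi)\le N(0)^{1-\eta}N(\xi/\eta)^\eta .
\]
By the mean value inequality on balls of $\mathbb C^2$ and Cauchy's estimate, $\Delta$ and $\partial_u\Delta$ are $O(D^{1-\eta})$ on compact subsets of $\mathbb C^2$.

iii) By Montel's theorem, we may assume that $\Phi$ converges locally uniformly to an entire $\bar\Phi$ with $\bar\Phi(0,0)=1$. Choose $R>\sup|\zeta_1/a_1|$ such that $\bar\Phi(u,0)\ne0$ on $|u|=R$. Then there is $r>0$ such that $|\Phi(u,v)|\gtrsim1$ uniformly for $|u|=R$ and $-r\le v\le r$. For these $v$ define
\[
S(v)=\frac1{2\pi\ii}\oint_{|u|=R}u^2\,\frac{\partial_u\Phi(u,v)}{\Phi(u,v)}\,du .
\]
We have
\[
\frac{\partial_u\Phi(u,v)}{\Phi(u,v)}-\frac{\partial_u\Phi(u,0)}{\Phi(u,0)}
=\frac{\Phi(u,0)\,\partial_u\Delta(u,v)-\Delta(u,v)\,\partial_u\Phi(u,0)}{\Phi(u,v)\Phi(u,0)} .
\]
Thus ii) gives $S(v)-S(0)=O(D^{1-\eta})$.

iv) Recall that $\Phi(u,v)=\prod_k\varphi_k(a_ku+c_kv)$. The factors with $a_k=0$ do not vanish for $|v|\le r$, by iii). So the zeros of $\Phi(\cdot,v)$ are the points $(\zeta-c_kv)/a_k$ with $a_k\ne0$ and $\varphi_k(\zeta)=0$, counted with multiplicity. None crosses the circle as $v$ runs through $[-r,r]$. By the residue theorem,
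\[
S(v)=\sum_{(k,\zeta)}\Bigl(\frac{\zeta-c_kv}{a_k}\Bigr)^2,
\]
where the finite index set does not depend on $v$ and contains $(1,\zeta_1)$. Since all $c_k/a_k$ are real,
\[
2r^2\frac{c_1^2}{a_1^2}\le2r^2\sum_{(k,\zeta)}\frac{c_k^2}{a_k^2}=S(r)+S(-r)-2S(0)=O(D^{1-\eta}).
\]
As $a_1=O(1)$, the lemma follows. \qed

\subsubsection*{Proof of Theorem~\ref{thm:upper}}
i) {\it Reduction to a deterministic statement.} Uniformly on $\cM$, the matrices $\A$ and $\A^{-1}$ and the fourth moments of $\bfx$ are bounded, and the variances of the $e_i$ are bounded below. Hence the following two facts hold with probability tending to one, uniformly on $\cM$.
\begin{itemize}
\item The sample covariance matrix and its inverse are bounded by a constant. So all fitted regression coefficients are bounded.
\item The empirical characteristic function of $\bfx$ is within $n^{-1/2}\log n$ of the true one on the ball of radius $(\log n)^2$.
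\end{itemize}
The first follows from Chebyshev's inequality. For the second, apply Hoeffding's inequality on a $1/n$-net. Between net points use the Lipschitz constants, which are at most $\log n$ with probability tending to one by Markov's inequality.

The statistic $\HSIC_n$ is the integral of the empirical $|\Delta|^2$ against a Gaussian density. For $h$ large enough, this density is $\gtrsim e^{-h(u^2+v^2)}$ for all allowed widths. Split the integral defining $D$ at $\max(|u|,|v|)=\log n$. On the above event, (\ref{eq:accept}) then gives
\begin{equation}\label{eq:Dsmall}
D=O(n^{-1/2}\log n)
\end{equation}
for every pair tested in an accepted step. Here the fitted coefficients are regarded as constants, and the pair as two linear forms in the sources.

We may assume $\eta<1/(2\kappa)$. Put $\tau=n^{-1/(2\kappa)+\eta/2}$. It suffices to show $\Err=O(\tau)$ along any sequence of models and of samples in the above event. We may assume that the output lists and a true causal order are constant along the sequence. In cases (a) and (b) we assume the same of the number of confounders.

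ii) {\it The induction hypothesis.} For a linear form $w$, let $w[k]$ be its coefficient of $e_k$. Consider an accepted step that selects $i$. Let $V$ be the set of indices removed earlier {\it in the same phase}, and let $U$ be the complement of $V\cup\{i\}$. Denote the current variables by $\tilde x_j$, $j\notin V$. The tested pairs are $(w_i,w_j)$, $j\in U$, where
\[
\begin{array}{lll}
w_i=\tilde x_i,&\quad w_j=\tilde x_j-\beta_j\tilde x_i&\quad\mbox{(top-down)},\\[2pt]
w_i=\tilde x_i-\sum_{j\in U}\beta_j\tilde x_j,&\quad w_j=\tilde x_j=x_j&\quad\mbox{(bottom-up)},
\end{array}
\]
and the $\beta_j$ are bounded. In both phases the $w_j$, $j\in U$, are the next current variables. We prove by induction within each phase that, for $j\notin V$,
\begin{equation}\label{eq:IH}
\tilde x_j[k]=O(\tau)\quad(k\in V),\qquad\tilde x_j[k]=A_{jk}+O(\tau)\quad(k\notin V).
\end{equation}
This is clear when $V=\emptyset$. The main point is to bound
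\[
\delta=\max_{j\in U}\max\{|w_i[j]|,|w_j[i]|\}.
\]

iii) {\it We have $\delta\to0$.} Let $W_{jk}=\lim w_j[k]$ for $j,k\notin V$. By (\ref{eq:IH}), $W$ arises by elementary row operations from a principal submatrix of $\bar\A$. That submatrix is triangular in the causal order with unit diagonal, so $W$ is invertible.

Next, $W_{ik}W_{jk}=0$ for all $j\in U$ and $k\notin V$. In cases (b) and (c) this follows from (\ref{eq:Dsmall}) and Lemmas~\ref{lem:ng} and \ref{lem:light}. In case (a), the limiting forms have $D=0$ by dominated convergence. They are therefore independent, and Theorem~\ref{thm:ds} applies.

Thus a column of $W$ that is non-zero in row $i$ vanishes in all other rows. By invertibility there is exactly one such column. It is column $i$: in the top-down phase because $W_{ii}=1$, and in the bottom-up phase because $W_{kk}=1$ for all $k\in U$. Hence $\delta\to0$. Substituting this into the definitions of $w_i$ and $w_j$ gives, in both phases,
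\begin{equation}\label{eq:W}
W_{ii}=1,\qquad W_{jk}=\bar A_{jk}\quad(j,k\in U).
\end{equation}

iv) {\it We have $\delta=O(\tau)$.} In cases (b) and (c), apply Lemma~\ref{lem:ng} or \ref{lem:light} with $(y,z,s_1)=(w_i,w_j,e_i)$ and with $(y,z,s_1)=(w_j,w_i,e_j)$. Here $a_1\to1$ by (\ref{eq:W}). By (\ref{eq:Dsmall}), $\delta^2=O((n^{-1/2}\log n)^{1-\eta'})$ for every $\eta'\in(0,1)$, which suffices.

In case (a), suppose that $\tau=o(\delta)$. We show that Lemma~\ref{lem:q} applies to some tested pair with $|c_1|\asymp\delta$ and with only the confounders as exceptional sources. The $e_k$ with $k\in V$ satisfy its hypothesis, since for them $a_kc_k=O(\tau^2)=o(\delta)$.

First suppose that $|w_j[i]|\asymp\delta$ for some $j\in U$. Take $(y,z,s_1)=(w_i,w_j,e_i)$. An $e_k$ with $k\in U$ has coefficient $O(\delta)$ in $y$. Its coefficient in $z$ either has a non-zero limit or tends to zero, and in the latter case the product of the two is $o(\delta)$.

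Otherwise, let $j$ be the first index of $U$ in the true causal order with $|w_i[j]|\asymp\delta$. Take $(y,z,s_1)=(w_j,w_i,e_j)$. The coefficient of $e_i$ in $z$ tends to one. For $k\in U$ before $j$, we have $w_i[k]=o(\delta)$. For $k\in U$ after $j$, we have $w_i[k]=O(\delta)$ and $w_j[k]\to\bar A_{jk}=0$.

In either case Lemma~\ref{lem:q} yields $\delta^{q+1}=O(n^{-1/2}\log n)$. This contradicts $\tau=o(\delta)$.

v) {\it Conclusion.} By iv) and the definitions in ii), (\ref{eq:IH}) holds at the next step. They also give
\begin{equation}\label{eq:row}
w_i[i]=1+O(\tau),\qquad w_i[k]=O(\tau)\quad(k\ne i).
\end{equation}
For a last variable appended to $K_{head}$ without a test, (\ref{eq:row}) holds with $w_i=\tilde x_i$ by (\ref{eq:IH}).

The form $w_i$ is the least squares residual of $x_i$ on all variables ranked before it. Hence $(w_i[k])_k$ is row $i$ of $(\I-\hat\B)\A$. Multiplying (\ref{eq:row}) by $\I-\B$ shows that row $i$ of $\hat\B-\B$ is $O(\tau)$ for every listed $i$.

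It remains to bound $b_{ij}$ for unlisted $i$ and $j\in V:=K_{tail}$. Let $S$ be the complement of $V$. At the end of the bottom-up phase, (\ref{eq:IH}) says that $\A_{SV}=O(\tau)$. From $(\I-\B)\A=\I$ we get $\B_{SV}\A_{VV}=(\I-\B)_{SS}\A_{SV}$. The matrix $\A_{VV}$ is bounded and has determinant one, so $\B_{SV}=O(\tau)$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:answer}}
Consider an initial segment of a true causal order, followed by $x_i$. The population residual of $x_i$ on the segment is $e_i$. It is independent of the population residuals of the later variables on the segment and $x_i$. For an independent pair, the empirical $\Delta$ has mean square $O(1/n)$ uniformly in $(u,v)$. Replacing the population coefficients by the fitted ones changes it by at most $(|u|+|v|)\,O_P(n^{-1/2})$. Hence all the statistics for the candidate $x_i$ are $O_P(1/n)$. There are finitely many segments, so with probability tending to one the top-down phase cannot stop at a proper initial segment.

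By Theorem~\ref{thm:upper}(a), with probability tending to one $\Err$ is below every non-zero $|b_{ij}|$. Then no edge points against the ranking, so $K_{head}$ is an initial segment of a true causal order. It must therefore contain all the variables. \qed

\subsubsection*{Proof of Theorem~\ref{thm:lower}}
i) {\it A common construction.} Let the $e_i$ in $P$ have a density $G$, chosen below, and write $\delta=\delta_n$. Given independent $s_0,\dots,s_q,s'$ and slopes $t_0=\delta,t_1,\dots,t_q$, put
\[
y=\sum_{k=0}^qs_k,\qquad z=s'+\sum_{k=0}^qt_ks_k .
\]
Let $Q_n$ be obtained from $P$ by replacing $(e_1,e_2)$ with $(y,z)$. Then
\[
x_1=s_0+\sum_{k\ge1}s_k,\qquad x_2=(b_{21}+\delta)x_1+\sum_{k\ge1}(t_k-\delta)s_k+s' .
\]
This is a model (\ref{eq:model}) with external influences $s_0,s',e_3,\dots,e_p$ and confounders $s_1,\dots,s_q$.

Let $H$ be the Hellinger distance, that is, the $L^2$ distance between the square roots of two densities. The total variation distance between $P^{\otimes n}$ and $Q_n^{\otimes n}$ is at most $\sqrt n\,H_n$, where $H_n$ is the distance between the law of $(y,z)$ and $G\otimes G$. So we need $H_n=o(n^{-1/2})$. We use the standard facts that $H^2$ is convex and does not increase under convolution.

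ii) {\it Cases (a) and (b).} Let $\chi(t)=\max(1-t^2,0)$, let $g$ be the density proportional to $\chi^4$, and let $G=g*g$. Both laws are in $\cN$ for large $L$ and small $\gamma$.

In case (a), take $q=0$ and $s_0,s'\sim G$. Since $\sqrt g$ is Lipschitz with bounded support, conditioning on $y$ gives $H_n=O(\delta)=o(n^{-1/2})$.

In case (b), take $q=1$, $s_0,s_1\sim g$, $s'\sim G$ and $t_1=-\delta$. Then $y\sim G$ and $z=s'+\delta(s_0-s_1)$. Given $y$, the difference $s_0-s_1$ is symmetric and bounded by $2$. Hence
\[
H_n\le\sup_{0\le\mu\le2\delta}H(g_\mu,g),\qquad g_\mu=\tfrac12\{g(\cdot-\mu)+g(\cdot+\mu)\}.
\]
Since $g''=O(\chi^2)$, we have $g_\mu-g=O(\mu^2(\chi+\mu)^2)$. Where $\chi\ge\mu$, bound $(\sqrt{g_\mu}-\sqrt g)^2$ by $(g_\mu-g)^2/g$, and elsewhere by $|g_\mu-g|$. Both bounds are $O(\mu^4)$, and the supports are bounded. Thus $H_n=O(\delta^2)=o(n^{-1/2})$.

iii) {\it Case (c): signed sources.} Put $T=n^{-1/(2q+2)-\eta/2}$ and $\sigma^2=1/(q+1)$. Take $t_k=kT$ for $1\le k<q$ and $t_q=-(t_0+\dots+t_{q-1})$. Let $\theta_k=\prod_{j\ne k}t_j/(t_j-t_k)$ for $0\le k\le q$. Lagrange interpolation at zero gives
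\begin{equation}\label{eq:match}
\sum_k\theta_k=1,\qquad\sum_k\theta_kt_k^m=0\quad(1\le m\le q).
\end{equation}
Since $q\ge2$, we have $|\theta_k|\asymp\delta/T=n^{-\eta/2}$ for $k\ge1$, and so $\theta_0\to1$.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For real $\theta$, the function
\begin{equation}\label{eq:signed}
G_\theta(x)=e^{-\theta}\sum_{m\ge0}\frac{\theta^m}{m!}\,\phi_\sigma(x+\theta-m)
\end{equation}
has Fourier transform $\exp\{-\sigma^2u^2/2+\theta(e^{\ii u}-1-\ii u)\}$. It has integral one and mean zero, but it is not a probability density if $\theta<0$.

Let $G$ be the density of the sum of a standard Gaussian and an independent centered Poisson(1) variable. Let $s'$ be such a sum with the Gaussian variance reduced to $1-\sigma^2\sum_kt_k^2$. For the moment, give $s_k$ the signed density $G_{\theta_k}$. Let $\nu$ be the signed measure with mass $\theta_k$ at each $t_k$ and mass $-1$ at zero. By (\ref{eq:match}) and $\sum_kt_k=0$, the signed law of $(y,z)$ has Fourier transform $\hat G(u)\hat G(v)\exp\{e^{\ii u}\hat\nu(v)\}$. Its density is therefore
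\begin{equation}\label{eq:series}
\sum_{m\ge0}\frac1{m!}\,G(y-m)\,(G*\nu^{*m})(z).
\end{equation}

iv) {\it The signed law is close to $G\otimes G$.} Call a quantity {\it negligible} if it is $O(n^{-b})$ for every $b$. For large $n$, $\nu$ has total variation at most $3$ and is supported in $[-CT,CT]$, where $C$ depends on $q$. So the terms of (\ref{eq:series}) with $m>1/T$ have negligible total $L^1$ norm. Let $\tilde d$ be the sum of the other terms, and let $d_0=G\otimes G$ be the term $m=0$.

By the Cauchy-Schwarz inequality, an integral $\int f^2/g$ with $g>0$ does not increase when $f$ and $g$ are convolved with the same probability law. Removing the Gaussian component in this way gives, with $N\sim{\rm Poisson}(1)$,
\[
\int\frac{G(y-m)^2}{G(y)}\,dy\le E\frac{(N+m)!}{N!}\le m!\,E2^{N+m}=e\,2^mm!\,.
\]
For $m\ge1$, the moments of $\nu^{*m}$ of orders $0,\dots,q$ vanish by (\ref{eq:match}). Removing the Poisson component gives, for $1\le m\le1/T$,
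\begin{align*}
\int\frac{(G*\nu^{*m})^2}{G}&\le\int\frac{(\phi_1*\nu^{*m})^2}{\phi_1}
=\sum_{j>q}\frac1{j!}\Bigl(\int t^j\,d\nu^{*m}\Bigr)^2\\
&\le9^m\sum_{j>q}\frac{(CmT)^{2j}}{j!}=O\bigl(9^m(mT)^{2q+2}\bigr).
\end{align*}
By the triangle inequality,
\begin{equation}\label{eq:chi}
\Bigl(\int\frac{(\tilde d-d_0)^2}{d_0}\Bigr)^{1/2}
=O\Bigl(T^{q+1}\sum_{m\ge1}\frac{18^{m/2}m^{q+1}}{\sqrt{m!}}\Bigr)=O(T^{q+1})=o(n^{-1/2}).
\end{equation}

v) {\it Replacing signed sources by genuine ones.} The function $G_{\theta_0}$ is already a probability density. Let $\theta=\theta_k$ with $k\ge1$, and put $\ell=\sigma^2\log(1/(3|\theta|))\asymp\log n$. For $x+\theta\le\ell$, the ratio of consecutive terms of (\ref{eq:signed}) has modulus
\[
\frac{|\theta|}{m+1}\exp\frac{x+\theta-m-1/2}{\sigma^2}\le\frac13 .
\]
On this half-line, $G_\theta$ therefore lies between $1/2$ and $3/2$ times $e^{-\theta}\phi_\sigma(x+\theta)$. Outside it, the Gaussian and Poisson tail bounds give
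\[
\int_{x+\theta>\ell}|G_\theta|\le e^{2|\theta|}\bigl(e^{-\ell^2/(8\sigma^2)}+|\theta|^{\ell/2}\bigr),
\]
which is negligible. So is the first absolute moment of this part, by the Cauchy-Schwarz inequality.

Define the law of $s_k$ by restricting $G_\theta$ to the half-line, normalizing, and shifting to mean zero. The shift is negligible and $\|G_\theta'\|_1=O(1)$, so the new density differs negligibly from $G_\theta$ in $L^1$. All the $L^1$ norms are bounded. Hence the true density $d$ of $(y,z)$ differs negligibly in $L^1$ from (\ref{eq:series}), and thus from $\tilde d$. Pointwise,
\[
(\sqrt d-\sqrt{d_0})^2\le\min\Bigl\{|d-d_0|,\frac{(d-d_0)^2}{d_0}\Bigr\}\le2|d-\tilde d|+4\frac{(\tilde d-d_0)^2}{d_0},
\]
as one sees by distinguishing whether $|d-d_0|\le2|\tilde d-d_0|$. With (\ref{eq:chi}), this gives $H_n=o(n^{-1/2})$.

vi) {\it The models belong to the class.} Since $\omega(t)=O(t\log t)$, we have $\omega(t/L)\le C'+(C'/L)\,t\log(2+t)$ with $C'$ depending only on $\omega$. For large $n$, each external influence is a Gaussian of variance at most one plus a centered Poisson variable with intensity in $[1/2,2]$. These laws form a compact non-Gaussian family, which lies in $\cN$ for $L$ large and $\gamma$ small.

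Take $f_k=s_k/\sigma$ as the confounders. By v), for large $n$ their densities are at most twice a standard Gaussian density shifted by $o(1)$. So they lie in $\cT$ for $L$ large. Finally, $\|{\bf\Lambda}\|_F^2=q\sigma^2+o(1)\le2$. None of these requirements on $L$ and $\gamma$ involves $q$. Thus $P\in\cM_0$ and $Q_n\in\cM_q$ for large $n$. \qed

\end{document}
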